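# The Price of Reciprocity in Bandwidth Sharing for Real-time Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider wireless operators that lend each other idle timeslots to serve *real-time traffic*. We ask how much total timely throughput is lost when loans must be settled pair by pair, or around *rings* of at most $k$ operators, instead of through a common token currency. Each operator holds the same bandwidth in every region and serves its own clients first, and all links are equally reliable. The numbers of operators and regions and the joint traffic distribution are arbitrary. The worst case is governed by a burstiness parameter $N$, which is at most the inverse of the spectrum utilization, and at most the number of operators if their bandwidths are equal. Let $N\ge12$, $x=k/\ln N$ and $h(x)=x\ln(1+1/x)$. We prove that the worst-case retained and lost fractions of throughput are within absolute constant factors of $h(x)$ and $1-h(x)$, and that the retained fraction is asymptotic to $h(x)$ as $x\to0$. Hence pairwise reciprocity retains a fraction $(2+o(1))\ln\ln N/\ln N$ in the worst case, and rings of length $\Theta(\epsilon^{-1}\ln N)$ are necessary and sufficient to lose at most $\epsilon\le1/4$. For Markovian arrivals, an online policy attains these guarantees without knowing the traffic statistics.

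## I. Introduction

This paper studies the rule by which competing operators repay each other for borrowed bandwidth. A real-time packet cannot wait for its own operator's next free timeslot, so an idle timeslot of another operator is valuable. George and Joseph [1] proposed a sharing framework with a simple incentive: summed over time and regions, every two operators lend each other equal amounts. They gave a feasibility-optimal policy under this rule, and left other incentive mechanisms, such as monetary ones, for future work. This raises the question of how much the rule itself costs.

The cost can be substantial. Take three operators, with $T$ timeslots per period in each of three regions. In region $r$, operator $r$ has no packets, operator $r+1$ has $2T$ and operator $r+2$ has $T$ (indices modulo 3). The only possible loans go from 1 to 2, from 2 to 3 and from 3 to 1. Pairwise reciprocity forbids all of them, and each region delivers $2T$ packets. If instead every loan is paid for with a token that anyone accepts, each region delivers $3T$ packets. Every operator still gives exactly as much as it gets.

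Here a ring of three operators is enough. But a ring of length $k$ needs $k$ competitors to agree on a settlement. In a general barter market with $n$ agents, the only possible trade may be a ring of length $n$.

We show that bandwidth behaves much better, because an idle timeslot can serve anyone in its region. An operator that cannot lend must be busy, and a busy operator is already delivering packets. The outcome is that *rings of logarithmic length are almost as good as a currency, and much shorter rings are not*.

### A. Main Contributions

Let $\eta(N,k)$ be the worst-case fraction of the token throughput that rings of length $k$ retain in networks of burstiness at most $N$ (see Section III). All results concern total throughput. They assume equally reliable links, priority for own clients, and bandwidths that may depend on the operator but not on the region.

1) We determine the price of pairwise reciprocity, including its leading constant: $\eta(N,2)\sim2\ln\ln N/\ln N$. More generally, $\eta(N,k)\sim x\ln(1/x)$ as $x=k/\ln N\to0$ (Theorems 1 and 3).
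2) We prove that rings of length $k$ lose at most a fraction $8(1+\ln N)/k$ (Theorem 2). With the other bounds, this determines both $\eta$ and $1-\eta$ up to absolute constant factors for all $k\ge2$ and $N\ge12$ (Corollary 1).
3) We show that the worst case already occurs in the model of [1], with equal bandwidths and deterministic traffic (Theorem 3).
4) We give an online policy, with polynomial work per period, that attains the best throughput possible with rings of length $k$ under Markovian arrivals (Theorem 4).

### B. Organization of the paper

Section II reviews earlier work and Section III sets up the model. The theorems and the policy appear in Section IV. Section V examines the worst-case networks and Section VI concludes. Proofs are in the appendices.

## II. Related Work

**On reciprocal bandwidth sharing:** Our model is that of [1], which builds on the timely throughput framework of [2]. Later work [3], [4] optimizes video quality and keeps the pairwise balance constraint. Spectrum favors between operators are studied in [5], and repeated games between strategic operators in [6]. These works design policies for a given sharing rule. We are not aware of earlier worst-case bounds on the throughput lost to pairwise or ring balance in such a pool.

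**On tokens and credit:** [7] studies the welfare of scrip systems, and [8], [9] study the stability of token balances. [10] studies credit-based fairness in a pool of perishable resources. [11] compares the liquidity of credit networks with that of a central currency. There, payments can be routed along paths of any length.

**On bilateral and multilateral exchange:** [12] compares bilateral and multilateral equilibria for peer-assisted content distribution. Exchange rings were proposed for file sharing in [13]. Short cycles suffice in large kidney exchanges with few blood types [14], and truthful barter with bounded cycles is studied in [15]. Our guarantees need no large-market assumption and no bound on the number of types.

**On digraphs without short cycles:** Fox, Keevash and Sudakov [16] proved that such digraphs have small feedback arc sets. Huang, Ma, Shapira, Sudakov and Yuster [17] used this to show that an Eulerian digraph with $n$ vertices and $m$ arcs has a cycle of length at most $6n^2/m$. Our Lemma 6 is a weighted version of their result, and its proof follows their ideas of ball growing and counting arc lengths. The new step is Lemma 5, which reduces arbitrary traffic to that setting.

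TABLE I: Notation

| Notation | Description |
|---|---|
| $n$, $R$ | Numbers of operators and regions |
| $T_j$ | Timeslots of operator $j$ per period in each region |
| $\omega$, $\mu(\omega)$ | A state (region and arrival vector) and its probability |
| $o_j,\ s_j,\ d_j$ | Own service, spare timeslots and shortfall of $j$ |
| $f_{ji}(\omega)$, $F_{ji}$ | Timeslots lent by $j$ to $i$ in state $\omega$, and their mean |
| $k$ | Largest permitted ring length |
| $U_k$, $U_\infty$ | Best throughput with rings, and with tokens |
| $\Pi$, $N$ | Peak load, and bound on burstiness |

## III. System Model

There are $n$ operators and $R$ regions, with no interference between transmissions. In each region, operator $j$ owns $T_j\ge1$ timeslots per period. The model of [1] has $T_j=T$ for all $j$.

**Arrivals:** Packets arrive at the start of a period and expire at its end. Each needs one timeslot. Arrivals are stationary and take finitely many values, and they may be correlated in any way. A *state* $\omega$ consists of a uniformly chosen region and the arrival counts $A_j(\omega)$ in that region. We keep only states of positive probability $\mu(\omega)$, and write $\mathbb E$ for expectation over states.

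**Wireless channel:** Every scheduled packet succeeds with the same probability. This factor cancels in our ratios, so we take it to be one.

### A. Bandwidth Sharing Model

As in [1], an operator lends only what its own clients leave unused, and borrows only what it lacks. Define
$$o_j=\min(A_j,T_j),\qquad s_j=T_j-o_j,\qquad d_j=A_j-o_j .$$
A *plan* specifies loans $f_{ji}(\omega)\ge0$ from $j$ to $i$ such that
$$\sum_i f_{ji}(\omega)\le s_j(\omega),\qquad \sum_j f_{ji}(\omega)\le d_i(\omega).\tag{1}$$
Since $s_id_i=0$, we have $f_{ii}=0$. The polytope (1) is integral, so fractional loans can be realized by randomization. With $F_{ji}=\mathbb Ef_{ji}$, the timely throughput per region and period is
$$\mathbb E\sum_jo_j+\sum_{j,i}F_{ji}.$$

Let $\mathcal C_k$ be the cone generated by the incidence matrices of directed cycles of length at most $k$. A plan is *$k$-balanced* if $F\in\mathcal C_k$. For $k=2$ this says $F_{ji}=F_{ij}$, which is the sharing constraint of [1] with zero slack.

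A plan is *token-balanced* if $\sum_iF_{ji}=\sum_iF_{ij}$ for all $j$, that is, if $F$ is a circulation. Each operator then earns as many tokens as it spends, at one token per timeslot. Let $U_k$ and $U_\infty$ be the largest throughputs of $k$-balanced and token-balanced plans.

History-dependent policies gain nothing over plans. Averaging a policy's expected loans over time, state by state, gives a plan. So if its time-averaged expected loans approach $\mathcal C_k$, its long-run throughput is at most $U_k$.

### B. Worst-case Efficiency

The *peak load* is the most traffic that a fully pooled region could carry in a period:
$$\Pi=\max_\omega\ \min\Big(\sum_jT_j,\ \sum_jA_j(\omega)\Big).$$
The *burstiness* of the network is
$$\Pi/z,\qquad\text{where } z=\max\big(U_\infty,\ \min_jT_j\big).$$
It is at most $1/\rho$, where $\rho=U_\infty/\sum_jT_j$ is the spectrum utilization under tokens. With equal bandwidths it is also at most $n$.

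For $N>1$ and $k\ge2$, let $\eta(N,k)$ be the infimum of $U_k/U_\infty$ over all networks with $U_\infty>0$ and burstiness at most $N$. It is nondecreasing in $k$ and nonincreasing in $N$. Throughout,
$$x=\frac{k}{\ln N},\qquad h(x)=x\ln\Big(1+\frac1x\Big).$$

## IV. Price of Reciprocity and an Online Policy

### A. Performance Guarantees

The first theorem covers short rings, including pairwise reciprocity. Its proof is in Appendix A.

**Theorem 1.** *If $x\le1/e$, then*
$$\eta(N,k)\ \ge\ x\Big(\ln\frac1x-3\ln\ln\frac1x-42\Big).$$

This bound is meant for the limit $x\to0$. A simpler form of the same argument gives an explicit estimate for moderate sizes.

**Proposition 1.** *For $n\ge3$ operators with equal bandwidths, $U_\infty\le(7+3\ln n)\,U_2$.*

The second theorem covers long rings. Its proof is in Appendix B.

**Theorem 2.** *For all $N>1$ and $k\ge2$,*
$$\eta(N,k)\ \ge\ 1-\frac{8(1+\ln N)}{k}.$$

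The third theorem shows that neither theorem can be improved by much. It is proved in Appendix C, together with the two corollaries.

**Theorem 3.** *For all $N\ge12$ and $k\ge2$, we have $\eta(N,k)\le h(x)$. This remains true if the infimum is restricted to networks with equal bandwidths in which every client has a packet in every period.*

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $N\ge12$ and $k\ge2$,*
$$c\,h(x)\le\eta(N,k)\le h(x),\qquad 1-h(x)\le1-\eta(N,k)\le C\,(1-h(x)).$$
*Also, $\eta(N,k)/h(x)\to1$ uniformly as $x\to0$. For $\epsilon\le1/4$, the least $k$ with $\eta(N,k)\ge1-\epsilon$ lies between $\ln N/(4\epsilon)$ and $\lceil12\ln N/\epsilon\rceil$.*

**Corollary 2.** *Consider networks of at most $n$ operators with equal bandwidths, and let $n\to\infty$. The worst-case value of $U_2/U_\infty$ is*
$$(2+o(1))\,\frac{\ln\ln n}{\ln n}.$$
*The worst-case value of $U_{k(n)}/U_\infty$ tends to one if and only if $k(n)/\ln n\to\infty$.*

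In particular, at any fixed positive utilization, pairwise reciprocity retains a constant fraction of the token throughput, however many operators and regions there are.

### B. Online Policy

The policy below is an instance of the drift-plus-penalty method [18], which [1] also uses. It keeps a signed debt $\sigma_{ji}(t)$, the amount lent by $j$ to $i$ and not yet settled. A negative value is a prepayment. Let $Z=R\sum_jT_j$ and $\sigma(1)=0$.

---
**Online Sharing and Settlement Policy**

In period $t$:

1) In each region, choose integer loans satisfying (1) that maximize the total weight, where a timeslot lent by $j$ to $i$ has weight $\sqrt t-\sigma_{ji}(t)$. Let $S(t)$ be the matrix of loans summed over regions.
2) Among closed walks without loops and of length at most $k$, find one with the largest total debt. If that total is positive, let $C(t)$ be $Z$ times the walk's matrix of arc counts. Otherwise let $C(t)=0$.
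3) Set $\sigma(t+1)=\sigma(t)+S(t)-C(t)$.

---

Step 1 is a transportation problem, and step 2 is a dynamic program with $O(kn^3)$ operations. Neither uses traffic statistics. The next theorem is proved in Appendix D.

**Theorem 4.** *For every arrival sequence, $\sum_{t\le K}S(t)$ is within distance $O(K^{3/4})$ of $\mathcal C_k$. If the arrivals are a function of a stationary irreducible finite Markov chain, the expected throughput per region and period over $K$ periods is at least $U_k-O(K^{-1/2})$. The implied constants depend on the network and on $k$.*

## V. Performance Evaluation

Our evaluation is analytical, as the question concerns the worst case.

### A. Worst-case networks

The networks behind Theorem 3 contain a long ladder of operators. Whenever an operator on the ladder is overloaded, all operators below it are exactly full. Loans can therefore only move down the ladder. The way back up passes through a set of operators at the top, whose total shortfall is small.

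With tokens, one loan to the top finances a whole descent. A ring finances at most $k-1$ downward loans. The ladder spans a factor of about $N$ in the size of traffic bursts, and balancing its step size against $k$ produces $h(x)$.

### B. Numerical values

Table II lists $h(x)$, rounded up. No policy using rings of length $k$ can guarantee more than these fractions. The networks that approach them have many operators and regions, and a particular network may do much better.

TABLE II: Upper bounds on $\eta(N,k)$

| | $k=2$ | $k=3$ | $k=5$ | $k=10$ | $k=50$ |
|---|---|---|---|---|---|
| $N=10^2$ | 0.52 | 0.61 | 0.71 | 0.83 | 0.96 |
| $N=10^4$ | 0.38 | 0.46 | 0.57 | 0.71 | 0.92 |

## VI. Conclusions

In our model, a common currency can beat pairwise reciprocity by an unbounded factor, but that factor grows only as $\ln N/(2\ln\ln N)$. Rings close the gap once their length is large compared with $\ln N$.

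We have identified the leading constant only as $x\to0$. We leave open whether $\eta(N,k)\to h(x)$ for every fixed $x$ as $N\to\infty$. Our guarantees concern total throughput with truthfully reported arrivals, and do not cover individual clients or strategic reporting.

## Appendix

We start with notation. For a set $S$ of operators, let $T(S)=\sum_{j\in S}T_j$. For a plan $f$, let $G(\omega)=\sum_{j,i}f_{ji}(\omega)$. If the burstiness is at most $N$, then
$$\sum_jo_j+G\le\Pi\le Nz,\qquad z\Pr\{G>0\}\le U_\infty.\tag{2}$$
The first chain follows from (1). The last inequality is clear if $z=U_\infty$. Otherwise $z=\min_jT_j$, and whenever $G>0$ some borrower uses all its own timeslots, so $\sum_jo_j\ge z$.

### A. Proof of Theorem 1 and Proposition 1

The proof prices timeslots by duality, and then ranks the operators. A typical loan moves down the ranking, and a loan that moves far up must be expensive. Under token balance the two kinds of movement cancel.

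**Lemma 1.** *There are prices $p_j(\omega),q_j(\omega)\ge0$ with*
$$U_k=\mathbb E\sum_j(o_j+p_js_j+q_jd_j)$$
*and the following property. Let $i_0,\dots,i_l=i_0$ be operators and $\omega_1,\dots,\omega_l$ be states, where $l\le k$. Suppose that $s_{i_{a-1}}(\omega_a)>0$ and $d_{i_a}(\omega_a)>0$ for each $a$. Then*
$$\sum_{a=1}^l\big(p_{i_{a-1}}(\omega_a)+q_{i_a}(\omega_a)\big)\ge l.\tag{3}$$

*Proof.* Form a linear program with one nonnegative variable, of reward $l$, for each such closed walk with its states. Require that $j$ lend at most $\mu(\omega)s_j(\omega)$ and borrow at most $\mu(\omega)d_j(\omega)$ in state $\omega$.

Closed walks split into cycles, so every solution gives a $k$-balanced plan. Conversely, given such a plan, divide the amount on each cycle among sequences of states, choosing the state of arc $(j,i)$ with probability $\mu(\omega)f_{ji}(\omega)/F_{ji}$. So the optimal value is $U_k-\mathbb E\sum_jo_j$. Take an optimal dual solution. □

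Fix an optimal token-balanced plan $f$ and let $W=\mathbb EG$. We may assume $W>0$. Put
$$u=U_k/W,\qquad c(\omega)=\sum_j(o_j+p_js_j).$$
Since $U_\infty\le U_k+W$, we have $U_k/U_\infty\ge u/(1+u)$.

Draw a *random loan* $(j,i,\omega)$ with probability $\mu(\omega)f_{ji}(\omega)/W$, and write $\hat{\mathbb E}$ for the corresponding expectation. It has three properties.

- (P1) The lender $j$ and the borrower $i$ have the same distribution, by token balance.
- (P2) Given $\omega$, the lender lies in a set $S$ with probability at most $T(S)/G(\omega)$.
- (P3) $\hat{\mathbb E}[q_i(\omega)+c/G]\le u$ by Lemma 1, and $\hat{\mathbb E}[z/G]\le U_\infty/W\le1+u$ by (2).

Set
$$\ell=\ln(1/x),\qquad\delta=1/\ell,\qquad\kappa=\ell-3\ln\ell,$$
so that $e^\kappa=1/(x\ell^3)$. We must show $u/(1+u)\ge x(\kappa-42)$. We may assume $\kappa\ge42$, and hence $\ell\ge42$ and $x\ell^3\le1/8$. We may also assume $u\le x\ell$, since otherwise $u/(1+u)\ge x(\ell-1)$.

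Define
$$B(\omega)=\{j:\ s_j(\omega)=0\text{ or }p_j(\omega)>\delta\},\qquad\beta(\omega)=T(B(\omega))+xz.$$
Each $j\in B(\omega)$ contributes at least $\delta T_j$ to $c(\omega)$. By (P3),
$$\hat{\mathbb E}[\beta/G]\le u/\delta+2x\le2x\ell^2.\tag{4}$$

A *request* is a pair $(i,\omega)$ with $d_i(\omega)>0$. Note that then $i\in B(\omega)$. A request is *cheap* if $q_i(\omega)\le\delta$ and $\beta(\omega)\le\Pi$. It is *typical* if $q_i(\omega)\le\delta$ and $G(\omega)\ge2e^\kappa\beta(\omega)$. Typical requests are cheap, by (2). By Markov's inequality, the request of the random loan fails to be typical with probability
$$\varepsilon\le u/\delta+4e^\kappa x\ell^2\le5/\ell.\tag{5}$$

Call an operator *cheap* if it has a cheap request. Such operators exist by (5). For each of them, fix a cheap request with the least $\beta(\omega)$, and denote its $B(\omega)$ and $\beta(\omega)$ by $B_i$ and $\beta_i$. Lay out the cheap operators along $(0,\tau]$ in nondecreasing order of $\beta_i$, giving operator $i$ the interval $(\tau_i-T_i,\tau_i]$.

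**Lemma 2.** *Every cheap operator satisfies $\tau_i\le2\beta_i$.*

*Proof.* For distinct cheap operators $j$ and $l$, we have $j\in B_l$ or $l\in B_j$. Otherwise their fixed requests give a closed walk of length two and price at most $4\delta<2$, contradicting (3). Also $j\in B_j$. Let $S$ consist of $i$ and the operators before it. Then
$$\tau_i^2/2\le\sum_{j\in S}T_j\,T(B_j\cap S)\le\tau_i\beta_i.\qquad\square$$

We now build the ranking. Let $y_1$ be the first right endpoint. As long as $y_m\le\tau$, let $b_m$ be the value $\beta_i$ of the operator whose interval contains $y_m$, and put $y_{m+1}=e^\kappa b_m$. Lemma 2 gives $b_m\ge y_m/2$. Hence both sequences grow by a factor of at least $e^\kappa/2\ge4$ per step. Let $M$ be the last index with $y_M\le\tau$.

For $m\le M$, a *draw from pool $m$* is the operator whose interval contains a uniform point of $(0,y_m]$. A draw $l$ satisfies $T(B_l)\le b_m$, and it lies in any given set $S$ with probability at most $T(S)/y_m$. Let $D_m$ be the set of operators that belong to $B_l$ with probability at least $1/2$ when $l$ is drawn from pool $m$. Then $T(D_m)\le2b_m$.

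Define the *height* $H_j$ as the least of the following numbers: $\tau_j$ if $j$ is cheap, and $b_m$ for each $m$ with $j\in D_m$. If there is no such number, put $H_j=\infty$. For every $y>0$,
$$T(\{j:H_j\le y\})\le y+2\sum_{m:\,b_m\le y}b_m\le5y.\tag{6}$$

For $0<y\le\infty$, let $\Psi(y)$ be the Lebesgue measure of the part of
$$\mathcal A=\bigcup_{m\le M}[\ln b_m,\ \ln b_m+2\kappa]$$
that lies below $\ln y$. Then $\Psi$ is nondecreasing, and 1-Lipschitz as a function of $\ln y$. Since $xz\le b_m\le Nz$, it is bounded by
$$\Lambda=\ln N+\ell+2\kappa.$$

**Lemma 3.** *A typical request $(i,\omega)$ satisfies $\Psi(H_i)-\Psi(G(\omega))\le-\kappa$.*

*Proof.* Choose $m\le M$ with $y_m\le\tau_i<y_{m+1}$, and let $y=\max(\tau_i,b_m)$. Then $b_m\le y\le e^\kappa b_m$, so $[\ln y,\ln y+\kappa]\subseteq\mathcal A$. We have $b_m\le\beta_i\le\beta(\omega)$, so Lemma 2 gives $y\le2\beta(\omega)$. Therefore $H_i\le y$ and $e^\kappa y\le G(\omega)$. □

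**Lemma 4.** *Every request $(i,\omega)$ satisfies*
$$\Psi(H_i)-\Psi(G(\omega))\le6\kappa+\frac{\beta(\omega)}{G(\omega)}+\frac{\Lambda\,q_i(\omega)}{(1-2\delta)k}$$
*whenever $G(\omega)>0$.*

*Proof.* Write $\beta=\beta(\omega)$. The indices $m\le M$ with $y_m>2\beta$ and $b_m<H_i$ are consecutive. Let $J$ be their set and $r=|J|$. We first show
$$q_i(\omega)\ge(1-2\delta)\min(k,r).\tag{7}$$
Suppose $r\ge1$, and put $r'=\min(r,k-1)$. From the first $r'$ pools in $J$, in increasing order, choose operators $i_1,\dots,i_{r'}$ such that
$$i_1\notin B(\omega),\qquad i_{a+1}\notin B_{i_a}\ \ (a<r'),\qquad i\notin B_{i_{r'}}.$$
Each of these conditions fails for a draw with probability less than $1/2$. For the first, use $y_m>2\beta$. For the second, use $y_{m+1}>2b_m$. For the third, note that $b_m<H_i$ implies $i\notin D_m$. Each choice is subject to at most two conditions, so the choices can be made in turn.

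Let $i$ lend to $i_{r'}$, and each $i_{a+1}$ lend to $i_a$, at the borrowers' fixed requests. Let $i_1$ lend to $i$ in state $\omega$. This is a closed walk of length $r'+1\le k$. All its prices other than $q_i(\omega)$ are at most $\delta$. So (3) gives $q_i(\omega)\ge(1-2\delta)(r'+1)$, which proves (7).

Next, the $m$-th interval of $\mathcal A$ can meet $(\ln\beta,\ln H_i)$ only if $b_m<H_i$ and $e^{2\kappa}b_m>\beta$. The second condition implies, as far as these terms are defined,
$$y_{m+1}>e^{-\kappa}\beta,\qquad y_{m+2}>\beta/2,\qquad y_{m+3}>2\beta.$$
So at most three such indices lie outside $J$. Since $\Lambda/k\ge1/x\ge2\kappa$,
$$\Psi(H_i)-\Psi(\beta)\le\min\big(\Lambda,\,2\kappa(r+3)\big)\le6\kappa+\frac\Lambda k\min(k,r).$$
Finally, $\Psi(\beta)-\Psi(G)\le(\ln(\beta/G))^+\le\beta/G$. Combine these two bounds with (7). □

*Proof of Theorem 1.* By (P2) and (6), the lender $j$ of the random loan satisfies
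$$\hat{\mathbb E}\big(\ln(G/H_j)\big)^+\le\int_0^\infty\min(1,5e^{-v})\,dv<3.$$
By (P1), the borrower therefore satisfies $\hat{\mathbb E}[\Psi(H_i)-\Psi(G)]\ge-3$. Apply Lemma 3 to typical requests and Lemma 4 to the others. With (P3) and (4), this gives
$$-3\le-\kappa+7\kappa\varepsilon+2x\ell^2+\frac{\Lambda u}{(1-2\delta)k}.$$
Here $7\kappa\varepsilon\le35$ by (5), $2x\ell^2\le1$, and $\Lambda/k\le1/x+3\ell/2$. Hence
$$u\ge\frac{x(\kappa-39)(1-2/\ell)}{1+3x\ell/2}.$$
As $u\le x\ell$, we conclude that
$$\frac u{1+u}\ge x(\kappa-39)\Big(1-\frac2\ell-\frac52x\ell\Big)\ge x(\kappa-42).\qquad\square$$

*Proof of Proposition 1.* Let $k=2$. Now call a request cheap if $q_i(\omega)<1/3$, and put
$$B(\omega)=\{j:s_j(\omega)=0\text{ or }p_j(\omega)>2/3\},\qquad\beta(\omega)=T(B(\omega))\le\tfrac32c(\omega).$$
The proof of Lemma 2 applies with these definitions. Place the operators that are not cheap after the others, so that the $\tau_i$ are $T,2T,\dots,nT$.

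A cheap request has $\tau_i\le3c(\omega)$, and any other has $3q_i(\omega)\ge1$. By (P3), $\hat{\mathbb E}\min(1,\tau_i/G)\le3u$.

Let $a=\ln(\tau_i/\max(G,T))$, so that $a\le\ln n$. By (P2), $\hat{\mathbb E}(\ln(G/\tau_j))^+\le1$, and so (P1) gives $\hat{\mathbb E}a\ge-1$. Since $e^a\ge(a+2)/e$ and $2+\ln n\ge e$,
$$\min(1,\tau_i/G)\ge\min(1,e^a)\ge\frac{a+2}{2+\ln n}.$$
Thus $1/u\le3(2+\ln n)$, and $U_\infty/U_2\le1+1/u\le7+3\ln n$. □

### B. Proof of Theorem 2

We first reassign the lenders so that the mean loans lie below a rank-one matrix of small total mass.

**Lemma 5.** *If the burstiness is at most $N$, there are an optimal token-balanced plan and nonnegative vectors $a,b$ with*
$$F_{ji}\le a_jb_i,\qquad\sum_ja_j\le1+\ln N,\qquad\sum_ib_i\le2U_\infty.$$

*Proof.* Take any optimal token-balanced plan. Let $r_i(\omega)$ be the amount that $i$ borrows, so $G=\sum_ir_i$. Consider all lending totals $g_j(\omega)$ with
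$$0\le g_j\le s_j,\qquad\sum_jg_j=G,\qquad\mathbb Eg_j=\mathbb Er_j.$$
The given plan supplies one such choice. Pick the one minimizing $\mathbb E\sum_jg_j^2/(2T_j)$. The constraints are linear, so there are Lagrange multipliers $u_j$ and $v(\omega)$ with
$$g_j=\min(y_j,s_j),\qquad y_j(\omega)=T_j\min\big((u_j+v(\omega))^+,1\big).$$
It follows that $g_j\le y_j\le o_j+g_j$. Writing $Y=\sum_jy_j$, we get from (2) that
$$Y\le\sum_jo_j+G\le Nz.$$

List the states as $\omega_1,\omega_2,\dots$ in nondecreasing order of $v$. Every $y_j$ is nondecreasing along this list. With $y_j(\omega_0)=0$, define
$$a_j=\sum_{m\ge1}\frac{y_j(\omega_m)-y_j(\omega_{m-1})}{\max(Y(\omega_m),z)}.$$
The denominators are nondecreasing, so $g_j\le y_j\le a_j\max(Y,z)$ in every state. Moreover,
$$\sum_ja_j\le\int_0^{Nz}\frac{dy}{\max(y,z)}=1+\ln N.$$

Now let $f_{ji}=g_jr_i/G$ when $G>0$, and $f_{ji}=0$ otherwise. This plan satisfies (1), is token-balanced and has throughput $U_\infty$. It obeys $F_{ji}\le a_jb_i$ with
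$$b_i=\mathbb E\big[\mathbf 1\{G>0\}\max(Y,z)\,r_i/G\big].$$
By (2), $\sum_ib_i\le\mathbb EY+z\Pr\{G>0\}\le2U_\infty$. □

The next lemma adapts the arguments of [16] and [17] to weights.

**Lemma 6.** *Let $F$ be a circulation with $0\le F_{ji}\le a_jb_i$, where $a,b\ge0$. If its support has no directed cycle of length at most $k$, then*
$$\sum_{j,i}F_{ji}\le\Big(\frac\pi k+\frac{\pi^2}{2k^2}\Big)\sum_ja_j\sum_ib_i.$$

*Proof.* By scaling, assume $\sum a_j=\sum b_i=1$, and put $w=a+b$. We claim that every vertex set $X$ with $|X|\ge2$ splits into nonempty sets $S,S'$ with
$$F(S\to S')\le\frac{\pi^2}{4k^2}\,w(S)\,w(S').\tag{8}$$
If the support on $X$ is not strongly connected, some split has $F(S\to S')=0$. Otherwise, let $L_0,L_1,\dots$ be the out-distance layers in $X$ from some vertex. Its in-neighbors have distance at least $k$, so $L_0,\dots,L_k$ are nonempty. For $0\le m<k$, put $S_m=L_0\cup\dots\cup L_m$ and
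$$v_m=\frac{w(S_m)}{w(X)},\qquad\alpha_m=\frac{a(L_m)}{w(X)},\qquad\gamma_m=\frac{b(L_{m+1})}{w(X)}.$$
Then $F(S_m\to X\setminus S_m)\le\alpha_m\gamma_m\,w(X)^2$. The intervals $[v_m-\alpha_m,v_m+\gamma_m]$ lie in $[0,1]$ and have disjoint interiors.

Drop the index $m$, and put $P=\alpha/v$, $Q=\gamma/(1-v)$ and $V=(v-\alpha)(1-v-\gamma)$. The increment $\Delta$ of $\arcsin\sqrt{\cdot}$ over the interval satisfies
$$\sin\Delta=\sqrt{V+\alpha+\gamma}-\sqrt V.$$
By the arithmetic-geometric mean inequality,
$$\alpha+\gamma-PQ=vP(1-Q)+(1-v)Q(1-P)\ge2\sqrt{PQV}.$$
Hence $\Delta\ge\sin\Delta\ge\sqrt{PQ}$. The $k$ increments sum to at most $\pi/2$. So some $m$ has $PQ\le\pi^2/(4k^2)$, which is (8).

Place $S'$ before $S$ and recurse on both sets. This orders all the vertices. Each pair of vertices is separated once, and the total weight $w$ is 2. So the backward arcs carry total flow at most $\pi^2/(2k^2)$.

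Number the vertices in this order. Let $\phi_j=\sum_{l\ge j}a_l\in[0,1]$ and $\lambda=k/\pi$. Since $F$ is a circulation,
$$\sum_{j,i}F_{ji}=\sum_{j,i}F_{ji}\big(1-\lambda(\phi_j-\phi_i)\big).$$
The backward arcs contribute at most $(1+\lambda)\pi^2/(2k^2)$. The forward arcs contribute at most
$$\sum_ib_i\sum_{j<i}a_j\Big(1-\lambda\sum_{j\le l<i}a_l\Big)^+\le\int_0^\infty(1-\lambda y)^+dy=\frac1{2\lambda}.$$
Adding the two bounds proves the lemma. □

*Proof of Theorem 2.* We may assume $k>8$, in which case $\pi/k+\pi^2/(2k^2)\le4/k$. Take the plan of Lemma 5. While the support of the remaining flow has a cycle of length at most $k$, subtract the largest possible amount along that cycle. Each step removes an arc, so we end with a circulation $F'$ without such cycles, and $F-F'\in\mathcal C_k$.

Multiplying each $f_{ji}$ by $(F_{ji}-F'_{ji})/F_{ji}$, where $F_{ji}>0$, gives a $k$-balanced plan. By Lemmas 5 and 6,
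$$U_\infty-U_k\le\sum_{j,i}F'_{ji}\le\frac4k(1+\ln N)\cdot2U_\infty.\qquad\square$$

### C. Proof of Theorem 3 and the Corollaries

**Lemma 7.** *Let $I\ge1$ and $m\ge2$ be integers, and put $L=\ln m$ and $\alpha=1+L/k$. For every $\xi>0$, there is a network with $\lceil\alpha mI\rceil$ operators of equal bandwidth, in which every client has a packet in every period, such that*
$$\frac{U_k}{U_\infty}\le h\Big(\frac kL\Big)+\frac1{IL}+\xi.$$
*Its burstiness is at most $m(1/L+1/k)+1/(IL)+\xi$.*

*Proof.* Measure traffic in units of $T$. At first we allow real traffic amounts and unnormalized real state weights. Let $J=mI$ and $n=\lceil\alpha J\rceil$, and note that $\alpha I\le J$.

Consider a continuous flow from $y$ to $v$ with density $v^{-2}$ on
$$\{I\le v\le J,\ \ v\le y\le\alpha v\}.$$
Its net inflow density at a point $y$ is
$$\frac\alpha y-\frac1I\ \text{ on }[I,\alpha I],\qquad0\ \text{ on }[\alpha I,J],\qquad\frac1J-\frac\alpha y\ \text{ on }[J,\alpha J].$$
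The positive and negative parts both have mass $\gamma=\alpha\ln\alpha-\alpha+1$.

Merge the points of $(j-1,j]$ into operator $j$, and discard loops. This gives a flow $F_{ji}$ from higher to lower indices. Each operator $j\le J$ has net inflow $e_j\in[0,(\alpha-1)/I]$. Each operator $i>J$ has no inflow and has outflow $e_i>0$. Both groups of numbers sum to $\gamma$. Put $D=\gamma I/(\alpha-1)$. There are two kinds of states.

- For $I<i\le J$, a state of weight $\mu_i=\int_{i-1}^iv^{-2}dv=1/(i(i-1))$. Operators below $i$ have traffic 1, operator $i$ has traffic $n$, and the others have none.
- For $J<i\le n$, a state of weight $e_i/D$. Operator $i$ has traffic $1+D$, and the others have none.

In a state of the first kind, let each $j>i$ lend $F_{ji}/\mu_i\le1$ to $i$. In a state of the second kind, let each $j\le J$ lend $De_j/\gamma\le1$ to $i$. This plan is token-balanced. Counting only states of the first kind, its weighted throughput is at least
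$$\sum_{I<i\le J}\int_{i-1}^iv^{-2}\max(i,\alpha v)\,dv\ge\alpha L.$$

Own service has weighted total
$$\sum_{I<i\le J}i\mu_i+\frac\gamma D\le L+\frac\alpha I.$$
In any plan, a loan to an operator $i\le J$ comes from a higher index. So every cycle contains a loan to an operator above $J$. These operators have weighted shortfall $\gamma$ in total, so a $k$-balanced plan lends at most $k\gamma$. Therefore
$$\frac{U_k}{U_\infty}\le\frac{L+k\gamma}{\alpha L}+\frac1{IL}=\frac kL\ln\alpha+\frac1{IL}.$$

The state weights sum to at most $\alpha/I$, so after normalization $U_\infty\ge IL$. Also $\Pi\le n\le\alpha mI+1$. This gives the bound on burstiness.

Finally, round the state weights and the shortfall $D$ up to nearby rationals. The same weighted loans remain feasible, and all the bounds change by arbitrarily little. Represent each state by a number of identical regions proportional to its weight. Choose $T$ so that all traffic amounts are integers, and use one permanently active client per packet. □

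*Proof of Theorem 3.* Take $m=\lceil N\rceil$. For $N\ge12$ and $k\ge2$,
$$m\Big(\frac1L+\frac1k\Big)\le(N+1)\Big(\frac1{\ln N}+\frac12\Big)<N.$$
Since $h$ is increasing, $h(k/L)\le h(x)$. Let $I\to\infty$ and $\xi\to0$ in Lemma 7. □

*Proof of Corollary 1.* The inequalities $\frac y{1+y}\le\ln(1+y)\le\frac{y(2+y)}{2(1+y)}$ give
$$\frac1{2(1+x)}\le1-h(x)\le\frac1{1+x}.$$
For $N\ge12$, Theorem 2 gives $1-\eta\le\min(1,12/x)$. With Theorem 3, this proves the statements about $1-\eta$ and about $\epsilon$. Theorems 1 and 3 give $\eta/h(x)\to1$ uniformly as $x\to0$.

It remains to show $\eta\ge c\,h(x)$. Fix $x_1>0$ such that $\eta\ge h(x)/2$ whenever $x\le x_1$, and suppose $x>x_1$. If $x_1\ln N\ge2$, decreasing $k$ to $\lfloor x_1\ln N\rfloor$ shows that $\eta\ge h(x_1/2)/2$. Otherwise $\eta\ge\eta(e^{2/x_1},2)\ge h(x_1)/2$. As $h\le1$, the bound follows. □

*Proof of Corollary 2.* These networks have burstiness at most $n$, so Theorems 1 and 2 apply with $N=n$. For the upper bounds, suppose $k=O(\ln n)$ along a subsequence. Apply Lemma 7 with $I=k$ and $m=\lfloor n/(k+\ln n)\rfloor$. The network has at most $n$ operators, and $L\sim\ln n$. The worst-case ratio is thus at most $h(k/L)+1/(kL)$. This stays bounded away from one, and for $k=2$ it equals $(2+o(1))\ln\ln n/\ln n$. □

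### D. Proof of Theorem 4

Let $y(t)=S(t)-C(t)$, and let $\Gamma$ bound its Euclidean norm. Let $e(t)\le Z$ be the sum of the entries of $S(t)$, and put $\lambda(t)=\sigma(t)/\sqrt t$. The policy maximizes $e(t)-\langle\lambda(t),y(t)\rangle$.

Comparison with doing nothing gives $\langle\sigma(t),y(t)\rangle\le Z\sqrt t$. Hence
$$\|\sigma(t+1)\|^2\le\|\sigma(t)\|^2+2Z\sqrt t+\Gamma^2,$$
and so $\|\sigma(t)\|=O(t^{3/4})$. Since $\sum_{t\le K}S(t)-\sigma(K+1)=\sum_{t\le K}C(t)\in\mathcal C_k$, the first claim follows. We also obtain $\|\lambda(t)\|=O(t^{1/4})$ and $\|\lambda(t+1)-\lambda(t)\|=O(t^{-1/2})$.

Now take an optimal $k$-balanced plan with mean loans $F$. Let $S^*(t)$ be its loans in period $t$ summed over regions, and let $e^*(t)$ be their total. The matrix $RF$ lies in $\mathcal C_k$ and its entries sum to at most $Z$. So it is a convex combination of the choices available in step 2. Put $y^*(t)=S^*(t)-RF$, which has mean zero. By integrality of (1) and the maximizing property of the policy,
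$$e(t)\ge e^*(t)+\langle\lambda(t),y(t)\rangle-\langle\lambda(t),y^*(t)\rangle.\tag{9}$$

Since $1/\sqrt t$ decreases and $\sigma(1)=0$, summation by parts gives
$$\sum_{t\le K}\langle\lambda(t),y(t)\rangle=\sum_{t\le K}\frac{\|\sigma(t+1)\|^2-\|\sigma(t)\|^2-\|y(t)\|^2}{2\sqrt t}\ge-\Gamma^2\sqrt K.$$

Let $X_t$ be the Markov chain driving the arrivals, and let $E$ denote expectation over its paths. The chain is finite and irreducible, so Poisson's equation has a bounded solution $g$ with
$$y^*(t)=g(X_t)-E[g(X_{t+1})\mid X_t].$$
As $\lambda(t)$ depends only on the past, a second summation by parts gives
$$E\sum_{t\le K}\langle\lambda(t),y^*(t)\rangle=E\sum_{t\le K}\langle\lambda(t),g(X_t)-g(X_{t+1})\rangle=O(\sqrt K).$$
Sum (9) over $t\le K$, take expectations, divide by $RK$ and add the own service. This gives the second claim. □

## References

[1] S. A. George and V. Joseph, "Optimizing bandwidth sharing for real-time traffic in wireless networks," arXiv:2211.06666, 2022.

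[2] I-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[3] S. A. George and V. Joseph, "Maximizing real-time video QoE via bandwidth sharing under Markovian setting," arXiv:2401.10681, 2024.

[4] "Adaptive bandwidth sharing for optimizing QoE of real-time video," arXiv:2506.09197, 2025.

[5] B. Singh et al., "Coordination protocol for inter-operator spectrum sharing in co-primary 5G small cell networks," arXiv:1505.01823, 2015.

[6] F. Teng, D. Guo and M. L. Honig, "Sharing of unlicensed spectrum by strategic operators," arXiv:1408.2572, 2014.

[7] I. A. Kash, E. J. Friedman and J. Y. Halpern, "Optimizing scrip systems: Crashes, altruists, hoarders, sybils and collusion," arXiv:1204.3494, 2012.

[8] I. Ashlagi, S. Kerimov and O. Tamuz, "The power of two in token systems," arXiv:2405.12414, 2024.

[9] F. Sentenac, M. Yang and S. H. Yu, "When do token systems stabilize? Compatibility constraints and community structure," arXiv:2610.36744, 2026.

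[10] S. M. Zahedi and R. Freeman, "Credit fairness: Online fairness in shared resource pools," arXiv:2601.17944, 2026.

[11] P. Dandekar, A. Goel, R. Govindan and I. Post, "Liquidity in credit networks: A little trust goes a long way," arXiv:1007.0515, 2010.

[12] C. Aperjis, R. Johari and M. J. Freedman, "Bilateral and multilateral exchanges for peer-assisted content distribution," *IEEE/ACM Trans. Networking*, vol. 19, 2011.

[13] K. G. Anagnostakis and M. B. Greenwald, "Exchange-based incentive mechanisms for peer-to-peer file sharing," in *Proc. IEEE ICDCS*, 2004.

[14] A. E. Roth, T. Sönmez and M. U. Ünver, "Efficient kidney exchange: Coincidence of wants in markets with compatibility-based preferences," *American Economic Review*, vol. 97, 2007.

[15] Y. Emek and M.-E. Shpiro, "Barter exchange with bounded trading cycles," arXiv:2410.06683, 2024.

[16] J. Fox, P. Keevash and B. Sudakov, "Directed graphs without short cycles," *Combin. Probab. Comput.*, vol. 19, pp. 285–301, 2010.

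[17] H. Huang, J. Ma, A. Shapira, B. Sudakov and R. Yuster, "Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs," arXiv:1202.2602, 2012.

[18] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
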